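# A short proof that univariate Gaussian kernel density derivative estimates can be approximated in linear time

Claude

*Autonomous unpublished manuscript*

Plug-in bandwidth selectors spend most of their time summing derivatives of Gaussians. Raykar and Duraiswami showed that such a sum over $N$ sources on the line can be approximated at $M$ targets, to within $\epsilon$ times the total absolute weight, in $O(N+M)$ exact arithmetic operations when $\epsilon$ and the order of the derivative are fixed. We give a shorter, self-contained proof. Each source is replaced by copies of the same kernel placed at roots of unity around the nearest grid point. One residue computation gives both the new weights and the error. The proof uses no series expansion of the kernel, no bounds on its derivatives, and no form of Cramér's inequality. All parameters are explicit, and for $\epsilon\le 1$ the worst-case time and storage bounds are no larger than the original ones, up to absolute constants.

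## 1. INTRODUCTION

The quality of a kernel density estimate is governed by its *bandwidth*. Plug-in rules for choosing it [Sheather and Jones 1991] repeatedly evaluate derivatives of a pilot estimate. Done directly, each evaluation at $M$ points from $N$ samples requires $MN$ kernel values.

The main theorem of [Raykar and Duraiswami 2005] (see also [Raykar et al. 2010]) removes this quadratic cost for the univariate Gaussian kernel. It is contained in Eq. 36, § 6.6 and § 6.7 of their report. For every $\epsilon>0$ it provides an $\epsilon$-*exact* approximation to the $r^{th}$ derivative with

$$O(p_0rN+n_0p_0r^2M)\ \text{ time}\qquad\text{and}\qquad O(p_0rK_0+N+M)\ \text{ storage}. \tag{1}$$

Here $p_0$ is their truncation number, $K_0$ is the number of intervals into which they divide the data, and $n_0$ is the largest number of intervals that can influence a target. The factor $r$ is read as $1$ when $r=0$.

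We reprove this theorem, including its dependence on $\epsilon$ and $r$, from an elementary bound on the size of the kernel and one contour integral. The tools are classical, and our contribution is the short argument that they allow. As in the original, we count exact operations: arithmetic, elementary functions, integer parts and array accesses have unit cost.

In § 2 we define the problem and review earlier methods. The theorem and its complete proof are in § 3. In § 4 we compare the proof with earlier ones, and § 5 concludes. The appendix (§ 6) checks that for $\epsilon\le1$ our bounds imply Eq. 1.

## 2. KERNEL DENSITY DERIVATIVE ESTIMATION

The Hermite polynomials [Abramowitz and Stegun 1972, Ch. 22] are

$$H_r(z)=\sum_{m+2l=r}\frac{(-1)^l\,r!}{2^l\,l!\,m!}\,z^m, \tag{2}$$

and they satisfy $H_{k+1}(z)=zH_k(z)-kH_{k-1}(z)$. Take real *sources* $x_1,\dots,x_N$, real *weights* $q_1,\dots,q_N$, real *targets* $y_1,\dots,y_M$, and scales $h_1,h_2>0$. The sums to be computed are

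$$G_r(y_j)=\sum_{i=1}^N q_i\,H_r\!\left(\frac{y_j-x_i}{h_1}\right)e^{-(y_j-x_i)^2/h_2^2},\qquad j=1,\dots,M. \tag{3}$$

The $r^{th}$ derivative of the Gaussian kernel density estimate with bandwidth $h$ is the case $h_1=h$, $h_2=\sqrt2h$, $q_i=(-1)^r/(\sqrt{2\pi}Nh^{r+1})$. An approximation $\widehat G_r$ is $\epsilon$-*exact* if

$$|\widehat G_r(y_j)-G_r(y_j)|\le Q\epsilon\quad\text{for all } j,\qquad Q=\sum_{i=1}^N|q_i|.$$

### 2.1 Computational complexity

Direct evaluation of Eq. 3 takes $O((r+1)MN)$ operations. *Binning* moves the data to a regular grid [Silverman 1982]. With simple or linear binning the grid spacing must shrink like a power of $\epsilon$, whereas the parameters $p_0$ and $n_0$ in Eq. 1 grow at most logarithmically in $1/\epsilon$.

*Expansion methods* attain such accuracy by separating source from target in a series. The fast Gauss transform uses Hermite and Taylor series [Greengard and Strain 1991], with an error estimate corrected in [Baxter and Roussos 2002]. Raykar and Duraiswami build on the Taylor factorization of [Yang et al. 2003]. Other versions use plane waves [Greengard and Sun 1998; Spivak et al. 2010; Greengard et al. 2023], Chebyshev series [Tausch and Weckiewicz 2009], or sums of exponentials [Jiang 2019]. Our uniform grid and cutoff radius come from the fast Gauss transform. We follow Raykar and Duraiswami in bounding the error one source at a time.

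*Equivalent source methods* keep the kernel and move the sources [Anderson 1992], often by Lagrange interpolation [Fong and Darve 2009; Hu et al. 2022]. Closest to our construction is the *proxy point method*, which discretizes Cauchy's formula at equally spaced points on a circle. It is analyzed for the kernels $(x-y)^{-d}$ in [Ye et al. 2019] and for more general analytic kernels in [Lepilov and Xia 2026]. Contour integrals also underlie the low-rank bounds of [Webb 2025]. We use the proxy point nodes with Lagrange weights, so that the error is given by the interpolation formula of [Hermite 1878] (see [Trefethen 2013, Ch. 11]). We do not know of an earlier derivation of Eq. 1 along these lines.

## 3. FAST DENSITY DERIVATIVE ESTIMATION

THEOREM 3.1. *Consider Eq. 3 with any integer $r\ge0$ and any $h_1,h_2>0$, and let $\epsilon>0$. Put $h=h_2/\sqrt2$, $\lambda=h/h_1$, and*

$$A=r!\max(1,\lambda)^r,\qquad L=4+\max\left(0,\ln\frac A\epsilon\right),\qquad p=\left\lceil\frac{4L}{\ln L}\right\rceil. \tag{4}$$

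*Let $K=1+\lfloor(\max_i x_i-\min_i x_i)/h\rfloor$ and $n=\min(K,\,4\sqrt L+2)$. Then an $\epsilon$-exact approximation can be computed with*

$$O\big(pN+np(r+1)M\big)\ \textit{ exact operations}\qquad\textit{and}\qquad O(pK+N+M)\ \textit{ storage},$$

*where the implied constants are absolute.*

For density derivatives $\lambda=1$, so the time is $O(N+M)$ with a constant depending only on $r$ and $\epsilon$.

The proof occupies the rest of this section. Rescale and translate the line so that $h=1$ and $\min_i x_i=1/2$. Then

$$G_r(y)=\sum_{i=1}^N q_if(y-x_i),\qquad f(z)=H_r(\lambda z)\,e^{-z^2/2}.$$

### 3.1 Size of the kernel

By Eq. 2, the coefficient of $z^m$ in $H_r(\lambda z)$ has modulus at most $A/m!$. Hence $|H_r(\lambda z)|\le Ae^{|z|}\le Ae^{1+|z|^2/4}$ for every complex $z$. Multiplying by $|e^{-z^2/2}|=e^{((\operatorname{Im}z)^2-(\operatorname{Re}z)^2)/2}$ gives

$$|f(z)|\le A\,e^{1+(\operatorname{Im}z)^2-(\operatorname{Re}z)^2/4}. \tag{5}$$

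### 3.2 Separation of source and target

Let $\zeta$ range over the $p^{th}$ roots of unity. For $|u|\le1/2$ define

$$\ell_\zeta(u)=\frac{(1-u^p)\,\zeta}{p\,(\zeta-u)}.$$

LEMMA 3.1. [Hermite's formula at the roots of unity] *If $F$ is entire, $|u|\le1/2$ and $\rho\ge2$, then*

$$\Big|F(u)-\sum_\zeta\ell_\zeta(u)F(\zeta)\Big|\le 8\rho^{-p}\max_{|z|=\rho}|F(z)|.$$

PROOF. The integrand below has residue $F(u)$ at $z=u$. At $z=\zeta$ its residue is $-\ell_\zeta(u)F(\zeta)$, because $z^p-1$ has derivative $p/\zeta$ there. Therefore

$$F(u)-\sum_\zeta\ell_\zeta(u)F(\zeta)=\frac1{2\pi\mathrm i}\oint_{|z|=\rho}\frac{u^p-1}{z^p-1}\,\frac{F(z)}{z-u}\,dz.$$

The circle has length $2\pi\rho$, and on it $|u^p-1|\le2$, $|z^p-1|\ge\rho^p/2$ and $|z-u|\ge\rho/2$. □

### 3.3 Space subdivision and regrouping

Round each source to the nearest integer $c_i=\lfloor x_i+1/2\rfloor\in\{1,\dots,K\}$, and put $u_i=x_i-c_i$, so that $|u_i|\le1/2$. Let $R=2\sqrt L+1/2$. The algorithm moves the weight of $x_i$ to the $p$ points $c_i+\zeta$, and then sums directly over the points near each target:

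$$W_{c,\zeta}=\sum_{i:\,c_i=c}q_i\,\ell_\zeta(u_i),\qquad\quad \widehat G_r(y)=\sum_{\substack{1\le c\le K\\ |y-c|\le R}}\ \sum_\zeta W_{c,\zeta}\,f(y-c-\zeta). \tag{6}$$

The output is real, since conjugate roots contribute conjugate terms.

### 3.4 Time and storage

Each source updates $p$ entries of the array $W$, at a total cost of $O(p)$. Each target uses at most $\min(K,2R+1)=n$ values of $c$, and hence at most $np$ values of $f$. One value of $f$ costs $O(r+1)$ by the Hermite recurrence. The only entries of $W$ that must be initialized are those that will be accessed, and a preliminary pass through the same loops sets them to zero. The time is therefore $O(pN+np(r+1)M)$. Since $W$ has $pK$ entries, the storage is $O(pK+N+M)$.

### 3.5 Error bounds

Fix a target $y$. By Eq. 6, $G_r(y)-\widehat G_r(y)=\sum_iq_i\Delta_i$, where $\Delta_i$ is the error for a unit weight at $x_i$. It suffices to show that $|\Delta_i|\le\epsilon$. The choice of $L$ gives $8Ae^{1-L}\le8e^{-3}\epsilon<\epsilon$.

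3.5.1 *Far sources.* If $|y-c_i|>R$, the source is omitted and $|y-x_i|>2\sqrt L$. By Eq. 5,

$$|\Delta_i|=|f(y-x_i)|\le Ae^{1-L}<\epsilon.$$

3.5.2 *Near sources.* If $|y-c_i|\le R$, then $\Delta_i=F(u_i)-\sum_\zeta\ell_\zeta(u_i)F(\zeta)$ with $F(z)=f(y-c_i-z)$. Take $\rho=\sqrt L\ge2$. On $|z|=\rho$, Eq. 5 gives $|F(z)|\le Ae^{1+L}$, and the choice of $p$ gives $\rho^{-p}\le e^{-2L}$. By Lemma 3.1,

$$|\Delta_i|\le 8e^{-2L}Ae^{1+L}=8Ae^{1-L}<\epsilon.$$

This completes the proof of Theorem 3.1. □

## 4. COMPARISON WITH EARLIER PROOFS

### 4.1 Steps that are removed

The proof of Raykar and Duraiswami factors the Gaussian and estimates a Taylor remainder. It separately splits the Hermite polynomial by the binomial theorem, and merges the two expansions into a triple sum. It then quotes Cramér's inequality, $|H_r(t)|\le\sqrt{r!}\,e^{t^2/4}$ for real $t$, and maximizes the error bound over the position of the target. This leaves an implicit condition for the truncation number. None of these steps occurs in § 3. Moreover, their error analysis is carried out for $h_2=\sqrt2h_1$, while § 3 covers all $h_1,h_2$.

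The shortest alternative we know adapts the Hermite expansion of [Greengard and Strain 1991]. One applies Taylor's theorem to the kernel, bounds the remainder by Cramér's inequality at order $r+p$, and solves a factorial inequality for $p$. The analytic work then lies in the quoted inequality. To make that route self-contained one can use Cauchy's estimate instead. This requires a bound such as Eq. 5 and a contour integral, and after them Taylor's theorem and a procedure for computing $p$ derivatives of the kernel. Our proof stops after the first two, because the contour integral already supplies the algorithm.

The plane-wave route needs the Fourier transform of the kernel, Poisson summation, and separate estimates of an aliasing series and a truncation series, in addition to the cutoff (see [Greengard et al. 2023, Theorem 2.1] for $r=0$). In § 3 there are no tails of series to estimate.

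The trapezoidal weights of the proxy point method are $\zeta/(p(\zeta-u))$. They sum to $1/(1-u^p)$, so they leave an error of order $2^{-p}$ at $|u|=1/2$ even for a constant function. The factor $1-u^p$ in $\ell_\zeta$ removes this additional error. That is why $p=O(L/\ln L)$ nodes suffice without any tuning of their radius.

### 4.2 Wider intervals

For fixed $r$ and $\lambda$, the same argument also gives the cost $O(\log(1/\epsilon))$ per point that the plane-wave method attains for the Gaussian. Round the sources to multiples $c$ of $w=\sqrt L$, put $u_i=(x_i-c_i)/w$, and use the nodes $c+w\zeta$ with $p=\lceil8L\rceil$ and $R=5w/2$.

Omitted sources are still more than $2\sqrt L$ from the target. For the others, Lemma 3.1 with $F(z)=f(y-c_i-wz)$ and $\rho=2$ gives

$$|\Delta_i|\le8\cdot2^{-8L}Ae^{1+4L}\le8Ae^{1-L}<\epsilon.$$

Each target uses at most six values of $c$, so the time is $O(LN+(r+1)LM)$.

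## 5. CONCLUSIONS

Linear-time $\epsilon$-exact evaluation of univariate Gaussian kernel density derivative estimates follows from one growth bound and one residue computation. The error analysis uses only that the kernel is entire and satisfies Eq. 5, and the algorithm uses only its values. Our statements concern operation counts in exact arithmetic. We have not optimized the constants, and we make no claim about running times in floating point.

## 6. APPENDIX: COMPARISON OF THE PARAMETERS

This section is not needed for Theorem 3.1. It translates that theorem into the notation of Eq. 1.

Let $h_1=h$, $h_2=\sqrt2h$ and $0<\epsilon\le1$, and put $L_0=\ln(\sqrt{r!}/\epsilon)\ge0$. In their Eqs. 60–65, Raykar and Duraiswami make the following choices.

1. The sources are covered by $K_0$ consecutive intervals of length $h$.
2. The cutoff radius satisfies $r_y>h/2+\min(D,2h\sqrt{L_0})$, where $D$ is the largest distance between a source and a target. We take $n_0$ to be the number of interval centers within $r_y$ of a target, in the worst case over its position.
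3. The integer $p_0\ge1$ satisfies the following inequality at the point $b\in[0,r_y/h]$ where the left side is largest:

$$\frac{\sqrt{r!}}{p_0!}\left(\frac b2\right)^{p_0}e^{-(b-1/2)^2/4}\le\epsilon. \tag{7}$$

PROPOSITION 6.1. *Under these assumptions, $p\le20p_0$, $K\le2K_0$ and $n\le13n_0$.*

PROOF. Since $\lambda=1$ and $\epsilon\le1$, we have $L=4+\ln(r!/\epsilon)\le4+2L_0$.

Eq. 7 holds in particular at $b=1/2$, which gives $L_0\le\ln(4^{p_0}p_0!)\le p_0\ln(4p_0)$. As $3\ln4>4$, it follows that $L\le5p_0\ln(4p_0)$. If $L\ge4p_0$, this gives $L/\ln L\le5p_0$. Otherwise $L/\ln L\le L<4p_0$. In both cases $p\le20p_0$.

Covering the sources takes at least $\max(1,K-1)\ge K/2$ intervals, so $K\le2K_0$.

Finally, put $m=\lfloor2\sqrt{L_0}\rfloor$. If $D\le2h\sqrt{L_0}$, every interval that meets the range of the sources has its center within $r_y$ of every target. Otherwise a target placed among the sources reaches every interval up to $m$ places from its own. Hence $n_0\ge\min(K/2,m+1)$. Since $4\sqrt L+2\le10+6\sqrt{L_0}\le13(m+1)$, we obtain $n\le13n_0$. □

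In this setting Theorem 3.1 therefore gives time $O(p_0N+n_0p_0(r+1)M)$ and storage $O(p_0K_0+N+M)$. These imply Eq. 1, with a factor of $r$ to spare in each term that contains $p_0$.
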